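\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ran}{Range}

\title[The turnpike without detectability]{The turnpike without detectability for two classes of infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exponential turnpike property of the control and the output, measured in $L^2$ over unit time intervals, for linear quadratic problems with free endpoint. The system is well posed, its control and observation operators may be unbounded, and no detectability is assumed.

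With finitely many controls, the property holds if and only if control and output can be made to decay exponentially together and the poles of the optimality system stay at a positive distance from the imaginary axis. We also determine the supremum of the turnpike rates. For arbitrary control spaces we prove an analogous characterization, provided the essential growth bound of the free dynamics is nonpositive. An example shows that this proviso cannot be dropped. We apply the results to pointwise control of the heat equation and of the one-dimensional wave equation.
\end{abstract}

\maketitle

\section*{Introduction}

This paper asks when the optimal control and the observed state of an infinite-dimensional system have the exponential turnpike property, if nothing is assumed about the strength of the observation. The time-evolution problem is
\[
\min_u J^T(u)=\frac12\int_0^T\left[\|u(t)\|^2+\|y(t)-z\|^2\right]dt,
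\]
where
\[
\dot x=Ax+Bu,\quad y=Cx\quad\text{in }(0,T),\qquad x(0)=x_0,
\]
and $x(T)$ is free. Its steady counterpart is
\[
\min J_s(u,y)=\frac12\|u\|^2+\frac12\|y-z\|^2,
\]
over the constant pairs $(u,y)$ that the system can approach. We speak of \emph{$C$-turnpike} when the optimal pair $(u^T,y^T)$ is exponentially close to the steady optimum away from $t=0$ and $t=T$.

The notion is due to Pighin and Sakamoto. Their main result \cite[Proposition 1]{PS} is that, in finite dimension, $C$-turnpike is equivalent to $C$-stabilizability, that is, stabilizability of the observable modes (see Remark \ref{rem:PS} on the definitions). They remove the undetectable modes by a Kalman decomposition and apply the turnpike theorem for detectable systems. This reduction fails in infinite dimension, where every mode may be observable while no uniform detectability estimate holds. Their applications to partial differential equations concern finitely many Fourier modes.

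Exponential turnpike theorems under controllability or stabilizability, together with observability or detectability, can be found in \cite{PZ,TZ,TZZ,BP,GSS,NT}. For bounded $B$ and $C$, Guglielmi and Li \cite{GL} show that a turnpike of the full state forces stabilizability, and exponential stability on the unobservable subspace. When the unstable part is finite dimensional, they characterize it by stabilizability and detectability. In finite dimension, non-detectable problems are treated in \cite{HZ}, and non-stabilizable ones, with costs strongly convex in the state, in \cite{SY}. Partially uncontrollable systems are considered in \cite{GuL}. For weakly controlled or weakly observed oscillating systems, \cite{HaZ} proves averaged estimates and \cite{ZT} polynomial ones. To our knowledge, no characterization of $C$-turnpike was available in infinite dimension.

We treat two classes of systems:
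\begin{itemize}
\item section \ref{sec:1}: finitely many controls, with arbitrary free dynamics and output space;
\item section \ref{sec:2}: arbitrary control and output spaces, with free dynamics of nonpositive essential growth bound.
\end{itemize}

For the first class, Theorem \ref{thm:1} states that the supremum of the turnpike rates is
\[
\mu^*=\min\{\sigma,\gamma\}.
\]
Here $\sigma$ is the supremum of the rates of $C$-stabilization, and $\gamma$ is the distance from the imaginary axis to the poles of an explicit function built from the transfer function. If $B$ is bounded, the condition $\gamma>0$ is automatic, and the equivalence of \cite{PS} extends to Hilbert spaces (Corollary \ref{cor:B}). In general it is not automatic.

In subsection \ref{sub:heat} we characterize $C$-turnpike for the heat equation on a bounded domain of any dimension, with finitely many point controls and point sensors at distinct locations. In subsection \ref{sub:wave} we consider a string with one point control and one point sensor. If the velocity is observed, the turnpike is decided by an arithmetic condition on the two points. If the displacement is observed, it always fails, even when the system is $C$-stabilizable with every rate.

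For the second class, Theorem \ref{thm:2} gives the same formula, with absence of poles replaced by boundedness in a strip. Proposition \ref{prop:ex} shows that this criterion can fail outside the two classes. We do not treat the fixed endpoint problem of \cite{PS}.

The proofs compare two orthogonal projections, onto the trajectories on $(0,T)$ and onto the trajectories on the whole line. We borrow three classical ideas: the link between finite cost and factorizations of the transfer function \cite{CO,Mi}, the description of a system by the projection onto its graph \cite{GS}, and the decomposition into wandering subspaces \cite{Ha}. The step that replaces detectability is estimate \eqref{eq:key1}.

\section{Finitely many controls}\label{sec:1}

\subsection{Setting and statement of the main results}

Let $X$ be a complex Banach space, let $U$ and $Y$ be separable complex Hilbert spaces, and set $H=U\times Y$. By a \emph{system} we mean a linear map which assigns to $x_0\in X$ and $u\in L^2_{\rm loc}([0,\infty);U)$ a state $x:[0,\infty)\to X$, with $x(0)=x_0$, and an output $y\in L^2_{\rm loc}([0,\infty);Y)$, such that
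\begin{enumerate}
\item[(S1)] $x(t)$ and $y|_{(0,t)}$ depend only on $x_0$ and $u|_{(0,t)}$;
\item[(S2)] for $\tau\ge0$, the data $x(\tau)$, $u(\tau+\cdot)$ produce $x(\tau+\cdot)$, $y(\tau+\cdot)$;
\item[(S3)] $\|x(1)\|+\|y\|_{L^2(0,1)}\le K\left[\|x_0\|+\|u\|_{L^2(0,1)}\right]$.
\end{enumerate}
Every $L^2$ well-posed linear system \cite{St} has these properties. We call $w=(u,y)$ a \emph{trajectory from $x_0$}. The trajectories from $x_0$ form a closed affine subspace of $L^2(0,T;H)$. Hence, for $z\in Y$, the functional $J^T$ has a unique optimal trajectory $w^T=(u^T,y^T)$.

Throughout, $K$ denotes constants independent of $T$. Functions on an interval are extended by zero. For $k\in\Z$ we write $\chi_k=\one_{(k,k+1)}$ and $|f|_k=\|\chi_kf\|_{L^2}$. The space $L^2_a$ has the norm $\|f\|_a=\|e^{-at}f\|_{L^2(\R)}$, and $\hat f(s)=\int_\R e^{-st}f(t)\,dt$. We also set
\[
\C_a=\{\re s>a\},\qquad\Sigma_\delta=\{|\re s|<\delta\},\qquad Q^\sim(s)=Q(-\bar s)^*.
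\]

Let $F$ be the map $u\mapsto y$ for $x_0=0$, extended by translation to controls whose support is bounded below. Iterating (S3) shows that $F$ is bounded on $L^2_\omega$ for some $\omega>0$. A causal, translation invariant operator which is bounded on $L^2_a$ acts on Laplace transforms as multiplication by a bounded holomorphic function on $\C_a$ \cite{We}. For $F$, this function is the \emph{transfer function} $G$, defined on $\C_\omega$.

Let $\mathcal S$ be the space of those $c\in H$ for which some trajectory $w$ from $0$ satisfies $w-c\in L^2(0,\infty;H)$. The steady optimum $\overline w=(\overline u,\overline y)$ is the minimizer of $J_s$ over the closure of $\mathcal S$.

\begin{definition}\label{def:stab}
The system is \emph{$C$-stabilizable with rate $\delta>0$} if from every $x_0\in X$ there is a trajectory $w$ with $e^{\delta t}w\in L^2(0,\infty;H)$. We denote by $\sigma$ the supremum of these rates, with $\sigma=0$ if there is none.
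\end{definition}

If $\sigma>0$, then $\mathcal S$ contains the pair $(u,Cx)$ of every equilibrium $(x,u)$. Indeed, one can subtract a decaying trajectory from $x$ from the constant one.

\begin{definition}
The system has the \emph{$C$-turnpike property with rate $\mu>0$} if, for all $x_0\in X$ and $z\in Y$, there is $K$ such that
\begin{equation}\label{eq:turnpike}
\left|\one_{(0,T)}(w^T-\overline w)\right|_k\le K\left[e^{-\mu k}+e^{-\mu(T-k)}\right]
\end{equation}
for all $T>0$ and all integers $0\le k<T$. We denote by $\mu^*$ the supremum of these rates, with $\mu^*=0$ if there is none.
\end{definition}

When no rate is mentioned, we mean some positive rate. The following lemma is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:fact}
\begin{enumerate}
\item If the system is $C$-stabilizable with rate $\delta$, there is a bounded linear map $L:X\to L^2_{-\delta}$ such that $Lx_0$ is a trajectory from $x_0$.
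\item Let $\dim U<\infty$ and $0<\delta<\sigma$. There are bounded holomorphic functions $M:\C_{-\delta}\to\mathcal L(U)$ and $N:\C_{-\delta}\to\mathcal L(U,Y)$ such that $N=GM$ on $\C_\omega$ and $M(s)\to I$ uniformly as $\re s\to+\infty$. For each $s\in\C_0$ and $v\in U$, there is a square integrable trajectory $w$ from $0$ with $\hat w(s)=(M(s)v,N(s)v)$.
\end{enumerate}
\end{lemma}

Suppose that $\dim U<\infty$ and $\sigma>0$. Then $G=NM^{-1}$ extends meromorphically to $\C_{-\sigma}$, and
\begin{equation}\label{eq:P}
P=\begin{bmatrix}I\\G\end{bmatrix}\left(I+G^\sim G\right)^{-1}\begin{bmatrix}I&G^\sim\end{bmatrix}
\end{equation}
is meromorphic on $\Sigma_\sigma$. The pair $(u,y)=P\,(v,z)$ solves $y=Gu$, $u-v+G^\sim(y-z)=0$, which is the optimality system in the frequency domain. We call the poles of $P$ in $\Sigma_\sigma$ \emph{resonances}, and we set
\[
\gamma=\inf\{|\re s|\ :\ s\text{ is a resonance}\},\qquad\inf\emptyset=+\infty.
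\]
On the imaginary axis $P$ is an orthogonal projection, so no resonance lies there. Resonances may still approach the axis at high frequency.

\begin{theorem}\label{thm:1}
Let $\dim U<\infty$. The system has the $C$-turnpike property if and only if it is $C$-stabilizable and $\gamma>0$. In that case
\[
\mu^*=\min\{\sigma,\gamma\},\qquad\mathcal S=\Ran P(0),\qquad\overline w=P(0)(0,z),
\]
and for $0<\mu<\mu^*$ the constant in \eqref{eq:turnpike} can be taken of the form $K_\mu\left[\|x_0\|+\|z\|\right]$.
\end{theorem}

The proof is given in subsection \ref{sub:proof}.

\begin{corollary}\label{cor:B}
Let $A$ generate a strongly continuous semigroup on a Hilbert space, let $C$ be an admissible observation operator, and let $B$ be bounded, with $\dim U<\infty$. Then $C$-turnpike is equivalent to $C$-stabilizability.
\end{corollary}

\begin{proof}
We must show that $\sigma>0$ implies $\gamma>0$. Take $0<\delta<\sigma$ and $L$ as in Lemma \ref{lem:fact}. Since $G(s)=C(s-A)^{-1}B$, the trajectory $(u,y)=LBv$ satisfies $\hat y=G\,(v+\hat u)$ for every $v\in U$. By the Riemann--Lebesgue lemma, $\hat u$ and $\hat y$ tend to zero as $|\im s|\to\infty$, uniformly in $\Sigma_{\delta/2}$. As $\dim U<\infty$, so does $G$. Hence $\Sigma_{\delta/2}$ contains only finitely many resonances. None of them is imaginary, so $\gamma>0$.
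\end{proof}

\begin{remark}\label{rem:PS}
Our definitions differ from those of \cite{PS} in two respects. Both changes are needed already in finite dimension.

First, Definition \ref{def:stab} requires the control to decay too. For $\dot x_1=x_2+u$, $\dot x_2=x_2$, $y=x_1$, the feedback $u=-x_1-x_2$ makes $y$ decay. But $\dot y-u=e^tx_2(0)$, so there is no turnpike.

Second, $\mathcal S$ may contain pairs that come from no equilibrium. For $\dot x_1=u$, $\dot x_2=-x_2+u$, $y=x_2$, every equilibrium has $u=0$. However, $G(s)=1/(s+1)$ and the turnpike is $\overline u=\overline y=z/2$.

With these changes, Corollary \ref{cor:B} contains \cite[Proposition 1]{PS}. In finite dimension, the optimality system confines the restrictions of $w^T-\overline w$ to unit intervals to a fixed finite-dimensional space, so \eqref{eq:turnpike} gives a pointwise estimate. By output injection, the detectable part of the state solves an exponentially stable equation driven by $(u^T,y^T)$. It therefore has an exponential turnpike as well.
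\end{remark}

\subsection{The heat equation with point controls and point sensors}\label{sub:heat}

Let $\Omega\subset\R^n$, $n\ge1$, be a smooth bounded domain and let $c\in L^\infty(\Omega)$ be real. Take distinct points $a_1,\dots,a_m,b_1,\dots,b_\ell\in\Omega$ and consider
\begin{equation}\label{eq:heat}
x_t-\Delta x+cx=\sum_{j=1}^mu_j(t)\delta_{a_j},\qquad x|_{\partial\Omega}=0,\qquad y(t)=\big(x(t,b_i)\big)_{i=1}^\ell.
\end{equation}
Solutions are defined by Duhamel's formula with the heat kernel $E(t,\xi,\xi')$. It satisfies $0\le E\le e^{t\|c\|_\infty}g_t(\xi-\xi')$, where $g_t$ is the Gaussian kernel of $\R^n$. We take
\[
X=L^1(\Omega,\varrho\,d\xi),\qquad\varrho(\xi)=\sum_i|\xi-b_i|^{-\alpha},\qquad\alpha=n-\tfrac34.
\]
This space contains $L^\infty(\Omega)$.

Let us check (S3). We have $g_t*|\cdot|^{-\alpha}\le K|\cdot|^{-\alpha}$ uniformly in $t$. To see this at a point $\xi$, split the integral at $|\xi'|=|\xi|/2$ and use $g_t(\xi-\xi')\le K|\xi|^{-n}$ in the inner ball. Thus $\|E(t,\cdot,\xi)\|_X\le K\varrho(\xi)$ for $t\le1$, which bounds the state. Moreover,
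\[
\int_0^1E(t,b_i,\xi)^2dt\le K\int_0^\infty t^{-\alpha-1}e^{-|\xi-b_i|^2/2t}dt\le K\varrho(\xi)^2,
\]
and $E(t,b_i,a_j)$ is bounded for $t\le1$. Minkowski's inequality then bounds the output.

Let $X_\lambda\subset L^2(\Omega)$ be the eigenspace of $-\Delta+c$ for the eigenvalue $\lambda$. Let $C_\lambda:X_\lambda\to\C^\ell$ be the evaluation at the points $b_i$, and let $B_\lambda:\C^m\to X_\lambda$ be the adjoint of the evaluation at the points $a_j$.

\begin{proposition}
System \eqref{eq:heat} has the $C$-turnpike property if and only if $\Ran(C_\lambda B_\lambda)=\Ran C_\lambda$ for every eigenvalue $\lambda\le0$.
\end{proposition}

For $m=\ell=1$ and simple spectrum, this is the condition found in \cite{PS} for the Fourier truncations.

\begin{proof}
Let $\lambda_+$ be the least positive eigenvalue. Let $Q_\lambda$ be the spectral projection onto $X_\lambda$, which has a bounded kernel. For $t\ge1$, uniformly in $\xi$ and $\xi'$,
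\[
E(t,\xi,\xi')=\sum_{\lambda\le0}e^{-\lambda t}Q_\lambda(\xi,\xi')+O(e^{-\lambda_+t}).
\]
Hence $G(s)-\sum_{\lambda\le0}C_\lambda B_\lambda/(s+\lambda)$ is the transform of a function bounded by $Ke^{-\lambda_+t}$. So $G(s)\to0$ as $|\im s|\to\infty$, uniformly in $\Sigma_{\lambda_+/2}$. As in Corollary \ref{cor:B}, $C$-turnpike is equivalent to $\sigma>0$.

Suppose $\sigma>0$. Let $\lambda\le0$, and let $(u,y)$ be an exponentially decaying trajectory from $x_0\in X_\lambda$. The function $\hat y=C_\lambda x_0/(s+\lambda)+G\hat u$ has no pole at $-\lambda$. Therefore $C_\lambda x_0=-C_\lambda B_\lambda\hat u(-\lambda)$, which is the range condition.

Conversely, for $u$ supported in $(0,1)$ and $t\ge2$,
\[
y(t)=\sum_{\lambda\le0}e^{-\lambda t}C_\lambda\left[Q_\lambda x_0+B_\lambda\hat u(-\lambda)\right]+O(e^{-\lambda_+t}).
\]
The finitely many values $\hat u(-\lambda)$ can be prescribed freely. Under the range condition, we can choose them so that the sum vanishes.
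\end{proof}

\subsection{The wave equation with a point control and a point sensor}\label{sub:wave}

For $a,b\in(0,\pi)$, consider
\[
x_{tt}-x_{\xi\xi}=u(t)\delta_a\quad\text{in }(0,\pi),\qquad x(t,0)=x(t,\pi)=0,
\]
with state space $H^1_0\times L^2$. The output is either the displacement $x(t,b)$ or the velocity $x_t(t,b)$. With $\phi_k(\xi)=\sqrt{2/\pi}\sin k\xi$, the respective transfer functions are
\[
G_0(s)=\sum_{k\ge1}\frac{\phi_k(a)\phi_k(b)}{s^2+k^2}=\frac{\sinh(s\min\{a,b\})\,\sinh(s(\pi-\max\{a,b\}))}{s\sinh\pi s}
\]
and $G_1(s)=sG_0(s)$. Both systems are well posed: admissibility follows from Parseval's identity on $(0,2\pi)$, and $G_0$, $G_1$ are bounded on $\C_1$. We introduce the condition
\begin{equation}\label{eq:R}
a/\pi\text{ is rational, with least denominator }q,\quad\text{and}\quad qb/\pi\in\Z.
\end{equation}

\begin{proposition}
\begin{enumerate}
\item For either output, $\sigma=+\infty$ if \eqref{eq:R} holds, and $\sigma=0$ otherwise.
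\item With the velocity as output, $C$-turnpike holds if and only if \eqref{eq:R} holds. For $a=b=\pi/2$, we have $\mu^*=(\log3)/\pi$.
\item With the displacement as output, $C$-turnpike fails for all $a$ and $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1} \ \textbf{$C$-stabilizability}\\
Write $x=\sum x_k\phi_k$. A control supported in $(0,2\pi)$ brings mode $k$ to rest if
\[
\phi_k(a)\hat u(\pm ik)=-\left(\dot x_k(0)\pm ikx_k(0)\right).
\]
Under \eqref{eq:R}, $|\phi_k(a)|$ is bounded below for $q\nmid k$. All these modes are therefore brought to rest by one Fourier series $u\in L^2(0,2\pi)$. The remaining modes vanish at $b$. Thus $\sigma=+\infty$.

Conversely, let $\sigma>0$ and $\phi_k(b)\ne0$, and put $(u,y)=L(0,\phi_k)$. Since $\hat y$ has no pole at $ik$, we get $1+\phi_k(a)\hat u(ik)=0$. As $L$ is bounded,
\[
\inf\{|\sin ka|\ :\ \sin kb\ne0\}>0.
\]
The set of $k$ with $\sin kb\ne0$ contains an infinite arithmetic progression. If $a/\pi$ were irrational, $ka$ would be dense modulo $\pi$ along it. So $a/\pi$ is rational, and the choice $k=q$ shows that $\sin qb=0$.

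\noindent\textit{Step 2} \ \textbf{Velocity}\\
Under \eqref{eq:R}, $G_1$ and $P$ have period $2qi$. The resonances form a discrete periodic set with no point on the axis, so $\gamma>0$. For $a=b=\pi/2$ we have $G_1(s)=\frac12\tanh(\pi s/2)=-G_1^\sim(s)$. The resonances are then the solutions of $G_1=\pm1$, that is, of $e^{\pi s}=-3^{\pm1}$.

\noindent\textit{Step 3} \ \textbf{Displacement}\\
By Step 1 we may assume \eqref{eq:R}. Since $G_0^\sim=G_0$, the first entry of $P$ is $(1+G_0^2)^{-1}$. As $\phi_1(a)\phi_1(b)\ne0$, the function $1/G_1$ has an isolated zero at $i$. By Hurwitz's theorem, for large $n$ the equation
\[
\frac1{G_1(\zeta)}=\frac1{i(\zeta+2qni)}
\]
has a solution $\zeta_n$, and $\zeta_n\to i$. By periodicity, $G_0(s_n)=i$ at $s_n=\zeta_n+2qni$. These points are resonances and $\re s_n\to0$. Hence $\gamma=0$.
\end{proof}

With control and displacement sensor at the midpoint, the configuration simulated in \cite{PS}, every Fourier truncation has the $C$-turnpike property. The string itself is $C$-stabilizable but does not have it. A similar accumulation of Hamiltonian eigenvalues at the axis occurs in \cite{ZT}, for fully observed systems that are not exponentially stabilizable.

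\subsection{Proof of Theorem \ref{thm:1}}\label{sub:proof}

Until the final proof of this subsection, $U$ may have any dimension.

A \emph{denominator} of $G$ on $\C_a$ is a bounded holomorphic scalar function $\theta$ on $\C_a$ such that $|\theta|$ has a positive lower bound on some right half-plane and $\theta G$ extends to a bounded holomorphic function on $\C_a$. We shall use the condition
\begin{equation}\label{eq:D}
G\text{ has a denominator on }\C_\varepsilon\text{ for every }\varepsilon>0.\tag{D}
\end{equation}
It implies that $G$ is meromorphic on $\C_0$. We set
\[
\Gamma=\begin{bmatrix}I\\G\end{bmatrix},\qquad\Lambda=\begin{bmatrix}-G&I\end{bmatrix}.
\]

\begin{definition}
Suppose that $G$ has been continued meromorphically to $0<\re s<\delta$. The \emph{graph test of width $\delta$} holds if there is a bounded holomorphic function $P:\Sigma_\delta\to\mathcal L(H)$ with $P^\sim=P$ and
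\begin{equation}\label{eq:test}
\Lambda P=0,\qquad(I-P)\Gamma=0\qquad\text{for }0<\re s<\delta.
\end{equation}
\end{definition}

Identities \eqref{eq:test} say that $P(s)$ is a projection onto the graph of $G(s)$. By analytic continuation, $P^2=P$ on $\Sigma_\delta$.

A bounded holomorphic scalar function $\theta$ on a vertical strip is \emph{nondegenerate} if no sequence of translates $\theta(\cdot+i\tau_n)$, $\tau_n\in\R$, tends to zero locally uniformly. For a denominator on $\C_a$, no sequence of translates tends to zero even on a single vertical line of $\C_a$. Otherwise a limit given by Montel's theorem would vanish identically, against the lower bound. In particular, denominators are nondegenerate on every strip in $\C_a$. The next lemma, proved in Appendix \ref{app:B}, allows us to divide by such functions in spite of their zeros.

\begin{lemma}\label{lem:div}
Let $\theta$ be nondegenerate on $\{a<\re s<b\}$ and let $r>0$. There is $K$ such that every holomorphic function $h$ on this strip, with values in a Banach space, satisfies
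\[
\|h(s)\|^2\le K\iint_{|\zeta-s|<r}\|\theta(\zeta)h(\zeta)\|^2\,d\!\re\zeta\;d\!\im\zeta\qquad\text{for }a+r\le\re s\le b-r.
\]
\end{lemma}

\begin{proposition}\label{prop:suff}
Assume \eqref{eq:D}, the graph test of width $\delta$, and $C$-stabilizability with rate $\delta$. Then $\mathcal S=\Ran P(0)$ and $\overline w=P(0)(0,z)$. Moreover, \eqref{eq:turnpike} holds for every $0<\mu<\delta$, with constant $K_\mu[\|x_0\|+\|z\|]$.
\end{proposition}

\begin{proof}
Fix $\mu<\nu<\delta$.

\noindent\textit{Step 1} \ \textbf{The projection on the whole line}\\
Let $\bP$ be the Fourier multiplier on $L^2(\R;H)$ with symbol $P(i\tau)$. It is an orthogonal projection. If $f$ has compact support, the Paley--Wiener theorem gives
\begin{equation}\label{eq:mult}
\widehat{\bP f}=P\hat f\ \text{ on }\Sigma_\delta,\qquad\|\bP f\|_a\le K\|f\|_a\ \text{ for }|a|<\delta.
\end{equation}
Taking $a=\pm\nu$, we obtain
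\begin{equation}\label{eq:loc}
\|\chi_k\bP\chi_l\|\le Ke^{-\nu|k-l|}.
\end{equation}
Thus $\bP f=\sum_l\bP\chi_lf$ is defined whenever $\sup_l|f|_l<\infty$. For a constant $c\in H$ we have $\bP c=P(0)c$. Indeed, for compactly supported $g$,
\[
\int_\R\langle\bP c,g\rangle\,dt=\langle c,\widehat{\bP g}(0)\rangle=\langle P(0)c,\hat g(0)\rangle.
\]

\noindent\textit{Step 2} \ \textbf{Estimate for trajectories}\\
Let $V_T\subset L^2(0,T;H)$ be the space of trajectories from $0$. We claim that
\begin{equation}\label{eq:key1}
\left\|e^{\nu(T-t)}(I-\bP)w\right\|_{L^2(\R)}\le K\|w\|_{L^2(0,T)},\qquad w\in V_T.
\end{equation}
Translate the interval to $(-T,0)$, so that $w=(u,\one_{t<0}Fu)$ with $u$ supported in $(-T,0)$. Set $h=(I-\bP)w$. We have to bound $\|h\|_\nu$, which is finite by \eqref{eq:mult}.

Choose $0<\varepsilon<\nu<\beta<\delta$ and a denominator $\theta$ on $\C_{\varepsilon/2}$. Since $\theta\Lambda$ is bounded and holomorphic there, $\theta\Lambda\hat w$ is the transform of a function $g$ that belongs to $L^2_a$ for all $a\ge\varepsilon$. For large $\re s$, the function $\Lambda\hat w$ is the transform of $-\one_{t>0}Fu$. Multiplication by $\theta$ is causal, so $g$ vanishes for $t<0$. On the other hand, $\Lambda P=0$ gives $\hat g=\theta\Lambda\hat h$ on the line $\re s=\varepsilon$. These two facts yield
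\[
\|g\|_a\le\|g\|_\varepsilon\le K\|h\|_\varepsilon\qquad\text{for }a\ge\varepsilon.
\]

Next, $\hat w=\Gamma\hat u+(0,\Lambda\hat w)$ and $(I-P)\Gamma=0$. Therefore
\[
\theta\hat h=(I-P)(0,\hat g)\qquad\text{for }\varepsilon<\re s<\beta.
\]
We apply Lemma \ref{lem:div} to $\hat h$ on this strip and integrate along $\re s=\nu$. Plancherel's theorem and then H\"older's inequality give
\[
\|h\|_\nu\le K\Big(\int_\varepsilon^\beta\|g\|_a^2\,da\Big)^{1/2}\le K\|h\|_\varepsilon\le K\|h\|_0^{1-\varepsilon/\nu}\|h\|_\nu^{\varepsilon/\nu}.
\]
Hence $\|h\|_\nu\le K\|h\|_0\le K\|w\|_0$. None of the constants depends on $T$, so \eqref{eq:key1} is proved.

\noindent\textit{Step 3} \ \textbf{Estimate for adjoint trajectories}\\
Let $V_T^\perp$ be the orthogonal complement of $V_T$ in $L^2(0,T;H)$. We claim that
\begin{equation}\label{eq:key2}
\left\|e^{\nu t}\bP w'\right\|_{L^2(\R)}\le K\|w'\|_{L^2(0,T)},\qquad w'\in V_T^\perp.
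\end{equation}
Let $(Rf)(t)=f(-t)$ and $\mathcal J(u,y)=(y,-u)$. The operator $\check F=RF^*R$ is causal, and its transfer function $\check G(s)=G(\bar s)^*$ satisfies \eqref{eq:D}. For $0<\re s<\delta$, the operator $I-P(-s)=I-P(\bar s)^*$ is a projection onto
\[
(\Ran P(\bar s))^\perp=\{(-\check G(s)\eta,\eta)\ :\ \eta\in Y\}.
\]
So $\check G$ passes the graph test, with $\check P(s)=\mathcal J(I-P(-s))\mathcal J^{-1}$. The multiplier of $I-\check P$ is $\mathcal JR\,\bP R\mathcal J^{-1}$.

Every $w'\in V_T^\perp$ has the form $(-\one_{t>0}F^*\eta,\eta)$ with $\eta\in L^2(0,T;Y)$. Thus $\mathcal JRw'=(R\eta,\one_{t<0}\check FR\eta)$. Step 2 used only \eqref{eq:D} and the graph test. It therefore applies to $\check F$ and $\mathcal JRw'$, and gives \eqref{eq:key2}.

\noindent\textit{Step 4} \ \textbf{Comparison of the two projections}\\
Let $\Pi^T$ be the orthogonal projection of $L^2(0,T;H)$ onto $V_T$. The operator $D_T=\Pi^T-\one_{(0,T)}\bP$ is self-adjoint on $L^2(0,T;H)$. For $w\in V_T$ and $w'\in V_T^\perp$,
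\[
D_T(w+w')=\one_{(0,T)}\left[(I-\bP)w-\bP w'\right].
\]
Set $d_k=\min\{k,T-k\}$ for $0\le k<T$. By \eqref{eq:key1} and \eqref{eq:key2}, $\|\chi_kD_T\|\le Ke^{-\nu d_k}$. The same bound holds for the adjoint $D_T\chi_k$, so
\[
\|\chi_kD_T\chi_l\|\le Ke^{-\nu\max\{d_k,d_l\}}\le Ke^{-\mu d_k}e^{-(\nu-\mu)d_l}.
\]
Summing over $l$, we get
\begin{equation}\label{eq:DT}
|D_Tf|_k\le Ke^{-\mu d_k}\sup_l|f|_l.
\end{equation}

\noindent\textit{Step 5} \ \textbf{The turnpike estimate}\\
Let $f:\R\to H$ satisfy $\sup_l|f|_l<\infty$. Let $w^T_f$ be the trajectory from $x_0$ closest to $f$ in $L^2(0,T;H)$. With $w_0=\one_{(0,T)}Lx_0$ and $f_T=\one_{(0,T)}f$, we have $w^T_f=w_0+\Pi^T(f_T-w_0)$. Hence, on $(0,T)$,
\[
w^T_f-\bP f=(I-\bP)w_0+D_T(f_T-w_0)-\bP(f-f_T).
\]
We estimate the three terms by \eqref{eq:mult} with $a=-\nu$, by \eqref{eq:DT} and by \eqref{eq:loc}. The result is
\begin{equation}\label{eq:gen}
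\left|\one_{(0,T)}(w^T_f-\bP f)\right|_k\le Ke^{-\mu d_k}\Big[\|x_0\|+\sup_l|f|_l\Big].
\end{equation}
For $f=(0,z)$ this is \eqref{eq:turnpike}, with $P(0)(0,z)$ in place of $\overline w$.

\noindent\textit{Step 6} \ \textbf{The steady problem}\\
Let $c\in\Ran P(0)$. Apply \eqref{eq:gen} with $x_0=0$ and $f=c$, and pass to a weak limit in $L^2_{\rm loc}$ as $T\to\infty$. This gives a trajectory $w$ from $0$ with $|w-c|_k\le Ke^{-\mu k}$ for $k\ge0$. So $c\in\mathcal S$.

Conversely, let $c\in\mathcal S$, with associated trajectory $w$. Apply \eqref{eq:gen} with $x_0=0$ and $f=w$. Then $w^T_f=w$ on $(0,T)$ for all $T$, so $|w-\bP w|_k\to0$ as $k\to+\infty$. Also $|w-c|_k\to0$, and hence $|\bP w-P(0)c|_k\to0$ by \eqref{eq:loc}. Therefore $c=P(0)c$.

Thus $P(0)$ is the orthogonal projection onto $\mathcal S$, and $\overline w=P(0)(0,z)$.
\end{proof}

Estimate \eqref{eq:gen} also covers bounded time-dependent targets $z$, for which the turnpike is the curve $\bP(0,z)$. We now turn to the converse, which uses only the target $z=0$.

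\begin{proposition}\label{prop:nec}
Assume $C$-turnpike with rate $\mu$. Then $\sigma\ge\mu$. Moreover, there is a holomorphic function $P_\infty=P_\infty^\sim$ on $\Sigma_\mu$, bounded on $\Sigma_\delta$ for each $\delta<\mu$, with the following properties on $0<\re s<\mu$:
\begin{enumerate}
\item $P_\infty\hat w=\hat w$ for every square integrable trajectory $w$ from $0$;
\item $\Lambda P_\infty=0$, provided $G$ is meromorphic on $\C_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1} \ \textbf{Infinite horizon}\\
Let $z=0$, so that $\overline w=0$. The map $x_0\mapsto w^T$ is linear and bounded. By the uniform boundedness principle, \eqref{eq:turnpike} holds with constant $K\|x_0\|$. Along a sequence $T\to\infty$, $w^T$ converges weakly in $L^2(0,\infty;H)$ to a trajectory $w^\infty$ from $x_0$, and
\begin{equation}\label{eq:inf}
|w^\infty|_k\le Ke^{-\mu k}\|x_0\|.
\end{equation}
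Hence $\sigma\ge\mu$. Every square integrable trajectory $w$ from $x_0$ satisfies $\|w^T\|_0\le\|w\|_0$. So $w^\infty$ is the unique trajectory from $x_0$ of least norm.

\noindent\textit{Step 2} \ \textbf{Decay of the projection on the whole line}\\
For $j\in\Z$, let $Z_j$ be the closed subspace of $L^2(\R;H)$ formed by the pairs $(u,Fu)$ that vanish for $t<j$. Let $\Pi$ be the orthogonal projection onto the closure of $\bigcup_jZ_j$, and let $\Pi_j$ be the one onto $Z_j\ominus Z_{j+1}$. Then $\Pi$ commutes with all real translations. Since $\bigcap_jZ_j=\{0\}$, we have $\Pi=\sum_j\Pi_j$ strongly.

Let $w\in Z_j\ominus Z_{j+1}$. After time $j+1$, it is a trajectory from a state of norm at most $K|w|_j$. Being orthogonal to $Z_{j+1}$, it is the one of least norm. By \eqref{eq:inf},
\begin{equation}\label{eq:Pij}
\|\chi_k\Pi_j\|=\|\Pi_j\chi_k\|\le Ke^{-\mu(k-j)}\ \text{ for }k\ge j,\qquad\chi_k\Pi_j=0\ \text{ for }k<j.
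\end{equation}
Consequently
\begin{equation}\label{eq:Piloc}
\|\chi_k\Pi\chi_l\|\le\sum_{j\le\min\{k,l\}}\|\chi_k\Pi_j\|\,\|\Pi_j\chi_l\|\le Ke^{-\mu|k-l|}.
\end{equation}

\noindent\textit{Step 3} \ \textbf{The symbol}\\
Let $\varphi_s(t)=e^{st}\chi_0(t)$, so that $\hat\varphi_s(s)=1$. For $s\in\Sigma_\mu$ and $c\in H$, define
\[
P_\infty(s)c=\widehat{\Pi(\varphi_sc)}(s).
\]
By \eqref{eq:Piloc}, $P_\infty$ is holomorphic, and bounded on smaller strips. The operator $\Pi$ commutes with scalar convolutions. So $\varphi_s*\Pi(\psi c)=\psi*\Pi(\varphi_sc)$ for every compactly supported scalar $\psi\in L^2$. Taking transforms at $s$, we obtain
\begin{equation}\label{eq:symb}
\widehat{\Pi f}(s)=P_\infty(s)\hat f(s)
\end{equation}
for $f=\psi c$. By linearity, density and \eqref{eq:Piloc}, this holds for all $f\in L^2$ with $\sum_le^{-l\re s}|f|_l<\infty$.

Since $\Pi$ is self-adjoint, so is $P_\infty(i\tau)$, whence $P_\infty^\sim=P_\infty$. Taking $f\in Z_0$ in \eqref{eq:symb} gives (1).

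For (2), let $0<\re s<\mu$ and $f=\varphi_sc$. By \eqref{eq:Pij}, $\Pi_jf=0$ for $j>0$, while
\[
\int_\R e^{-t\re s}\|\Pi_jf(t)\|\,dt\le K_se^{(\mu-\re s)j}\|c\|\qquad\text{for }j\le0.
\]
Thus $P_\infty(s)c=\sum_j\widehat{\Pi_jf}(s)$. Every $w\in Z_j$ satisfies $\Lambda\hat w=0$ on $\C_\omega$, and hence on $\C_0$ away from the poles of $G$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
\textit{Step 1} \ \textbf{Necessity}\\
Assume $C$-turnpike with rate $\mu$. By Proposition \ref{prop:nec}, $\sigma\ge\mu$, so $G$ is meromorphic on $\C_{-\mu}$. By the same proposition and Lemma \ref{lem:fact}(2), $\Lambda P_\infty=0$ and $(I-P_\infty)\Gamma M=0$ for $0<\re s<\mu$. Since $\det M\not\equiv0$, the identities $\Lambda P_\infty=0$ and $P_\infty\Gamma=\Gamma$ hold between meromorphic functions on $\Sigma_\mu$.

The first identity gives $P_\infty=\Gamma Q$, where $Q$ is the first block row of $P_\infty$. The second gives $\Gamma^\sim P_\infty=\Gamma^\sim$. Hence $Q=(\Gamma^\sim\Gamma)^{-1}\Gamma^\sim$, and $P_\infty$ is the function \eqref{eq:P}. As $P_\infty$ is holomorphic on $\Sigma_\mu$, we conclude that $\gamma\ge\mu$.

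\noindent\textit{Step 2} \ \textbf{Sufficiency}\\
Let $0<\delta<\delta'<\min\{\sigma,\gamma\}$, and take $M$, $N$ on $\C_{-\delta'}$ from Lemma \ref{lem:fact}. Since $(\det M)G=N\operatorname{adj}M$, the function $\det M$ is a denominator on $\C_{-\delta'}$. In particular, \eqref{eq:D} holds.

Set $\Phi=\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ and $\vartheta=\det(\Phi^\sim\Phi)$. On the imaginary axis,
\[
\vartheta=\det(M^*M+N^*N)\ge|\det M|^2,
\]
so $\vartheta$ is nondegenerate on $\Sigma_{\delta'}$. The function $P$ in \eqref{eq:P} is holomorphic on $\Sigma_{\delta'}$, and $\vartheta P=\Phi\operatorname{adj}(\Phi^\sim\Phi)\Phi^\sim$ is bounded there. By Lemma \ref{lem:div}, $P$ is bounded on $\Sigma_\delta$. Formula \eqref{eq:P} also gives $P^\sim=P$ and \eqref{eq:test}. Proposition \ref{prop:suff} now applies, and $\delta$ may be taken arbitrarily close to $\min\{\sigma,\gamma\}$.
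\end{proof}

\section{Infinitely many controls}\label{sec:2}

We now allow $\dim U=\infty$, as in distributed control, or in boundary control in several space dimensions. Determinants are no longer available, and we obtain denominators from the free dynamics.

\subsection{The graph test characterizes the turnpike under an essential growth condition}

Let $S\in\mathcal L(X)$ be the map $x_0\mapsto x(1)$ for $u=0$. We assume that
\begin{equation}\label{eq:E}
\text{the essential spectral radius of }S\text{ is at most }1.\tag{E}
\end{equation}
For a strongly continuous semigroup, this means that the essential growth bound is nonpositive. It holds for bounded semigroups, such as those of conservative or damped waves. It also holds for eventually compact semigroups, stable or not.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:E}. Then $G$ is meromorphic on $\C_0$. Let $\gamma_b$ be the supremum of the widths for which the graph test holds, with $\gamma_b=0$ if there is none. Then
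\[
\mu^*=\min\{\sigma,\gamma_b\}.
\]
In particular, $C$-turnpike holds if and only if the system is $C$-stabilizable and passes the graph test with some positive width.
\end{theorem}

If $G$ is meromorphic on $\C$, the test has a simple reading. It asks that the orthogonal projection onto the graph of $G(i\tau)$, given by \eqref{eq:P}, extend to a bounded holomorphic function on a strip.

\begin{proof}
\textit{Step 1} \ \textbf{Denominators}\\
Let $\varepsilon>0$. Spectral values of modulus larger than the essential spectral radius are isolated poles of the resolvent \cite[Section IV.1]{EN}. So only finitely many have modulus at least $e^{\varepsilon/2}$. Choose a polynomial $p(\zeta)=\sum_{j=0}^np_j\zeta^{n-j}$, with $p_0=1$, such that $p(S)$ vanishes on their spectral subspace. Then $\|S^kp(S)\|\le Ke^{\varepsilon k}$ for $k\ge0$. Set
\[
\theta(s)=\sum_{j=0}^np_je^{-js},\qquad u^\theta=\sum_{j=0}^np_j\,u(\cdot-j).
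\]
Let $u$ be supported in $(0,1)$ and steer $0$ to $x_1$ at time $1$. The state $x^\theta$ produced by $u^\theta$ satisfies $x^\theta(n+1+k)=S^kp(S)x_1$. With (S3), this gives
\begin{equation}\label{eq:slow}
\|x^\theta(k)\|+|Fu^\theta|_k\le Ke^{\varepsilon k}\|u\|_{L^2(0,1)},\qquad k\ge0.
\end{equation}
By translation and Young's inequality, the map $u\mapsto Fu^\theta$ is bounded on $L^2_{2\varepsilon}$. Its transfer function $\theta G$ is therefore bounded and holomorphic on $\C_{2\varepsilon}$. Since $\theta\to1$ uniformly as $\re s\to+\infty$, condition \eqref{eq:D} holds. Proposition \ref{prop:suff} gives $\mu^*\ge\min\{\sigma,\gamma_b\}$.

\noindent\textit{Step 2} \ \textbf{Necessity}\\
Assume $C$-turnpike with rate $\mu$. By Proposition \ref{prop:nec}, it remains to prove that $(I-P_\infty)\Gamma=0$ for $0<\re s<\mu$.

Take $2\varepsilon<\re s<\mu$, $v\in U$ and $u=\varphi_sv$. Let $w_k$ be the trajectory from $0$ that uses $u^\theta$ on $(0,k)$ and then follows the translate of $Lx^\theta(k)$. It is square integrable, so $(I-P_\infty(s))\hat w_k(s)=0$. By \eqref{eq:slow}, the contribution of $(k,\infty)$ to $\hat w_k(s)$ is $O(e^{(\varepsilon-\re s)k})$. Hence $\hat w_k(s)\to(\theta\Gamma)(s)v$, and so $(I-P_\infty)\theta\Gamma=0$. Since $\theta\not\equiv0$, analytic continuation finishes the proof.
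\end{proof}

\subsection{Failure of the criterion outside the two classes}

\begin{proposition}\label{prop:ex}
There are bounded operators $A$ and $C$, with $B=I$ and $X=U=Y=\ell^2$, for which $\sigma=+\infty$, $G$ is holomorphic on $\C\setminus[1,2]$ and the graph test of width $1/2$ holds, but $C$-turnpike fails.
\end{proposition}

\begin{proof}
\textit{Step 1} \ \textbf{A system with a wide terminal layer}\\
Fix $n\ge2$ and set $\lambda_j=2-1/j$. Let $g_n\in L^2(0,\infty)$ be the Takenaka--Malmquist function with transform
\[
\hat g_n(s)=\frac{\sqrt2}{s+1}\prod_{j=2}^n\frac{s-\lambda_j}{s+\lambda_j}.
\]
It is a unit vector in $\mathcal E=\operatorname{span}\{e^{-\lambda_jr}:1\le j\le n\}$. Its orthogonal complement in $\mathcal E$ is $\mathcal E'=\operatorname{span}\{e^{-\lambda_jr}:2\le j\le n\}$, and $\kappa=\hat g_n(1)$ is real and nonzero. By Plancherel's theorem,
\begin{align*}
\int_0^\infty r|g_n|^2dr&=\frac1\pi\int_\R\Big[\frac1{1+\tau^2}+\sum_{j=2}^n\frac{2\lambda_j}{\lambda_j^2+\tau^2}\Big]\frac{d\tau}{1+\tau^2}\\
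&=\frac12+\sum_{j=2}^n\frac2{1+\lambda_j}\ge\frac n2.
\end{align*}

Given $T$, put $\varepsilon=e^{-T}/\kappa$ and $z=0$, and consider
\[
\dot x_j=\lambda_jx_j+u_j,\quad x_j(0)=\delta_{j1}\quad(1\le j\le n),\qquad y=\varepsilon\sum_jx_j.
\]
With $m_j=\int_0^Te^{-\lambda_jt}u_j\,dt$, we have
\[
x_j(t)=e^{\lambda_jt}(\delta_{j1}+m_j)-\int_t^Te^{\lambda_j(t-\tau)}u_j(\tau)\,d\tau.
\]
Up to an error of norm at most $|\varepsilon|\sqrt n\,\|u\|_0$ in $L^2(0,T)$, the function $r\mapsto y(T-r)$ therefore equals
\[
\sum_j\varepsilon e^{\lambda_jT}(\delta_{j1}+m_j)e^{-\lambda_jr}=(1+m_1)g_n(r)+h(r),\qquad h\in\mathcal E'.
\]

Let $T\to\infty$, with $n$ fixed. On $\mathcal E$, the ratio of the norms of $L^2(0,T)$ and $L^2(0,\infty)$ tends to $1$ uniformly. Also $\|u\|_0^2\ge2|m_1|^2$. So controls of bounded cost satisfy
\[
2J^T(u)\ge2|m_1|^2+|1+m_1|^2+\|h\|_0^2-o(1)=\tfrac23+3\left|m_1+\tfrac13\right|^2+\|h\|_0^2-o(1).
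\]
The value $\frac23+o(1)$ is attained. To see this, take $u_j$ proportional to $e^{-\lambda_jt}$, with $m_1=-\frac13$, and choose $m_j=O(e^{-(\lambda_j-1)T})$ for $j\ge2$ so that $h=0$. Hence the optimal output satisfies $y^T(T-\cdot)\to\frac23g_n$ in $L^2$. We can then fix $T=T_n$, and with it $\varepsilon=\varepsilon_n$, so that
\begin{equation}\label{eq:wide}
\int_0^{T_n/2}r\,|y^{T_n}(T_n-r)|^2dr\ge\frac n5,\qquad|\varepsilon_n|\sqrt n\le\frac14.
\end{equation}

\noindent\textit{Step 2} \ \textbf{Direct sum}\\
Take the orthogonal sum of these systems over $n\ge2$. Then $A$ and $C$ are bounded, and the spectrum of $A$ lies in $[1,2]$. Since $B=I$, every state can be steered to $0$ in time $1$, so $\sigma=+\infty$. On $\Sigma_{1/2}$ we have $\|G\|\le\frac12$. Thus \eqref{eq:P} is bounded and holomorphic there, and the graph test holds.

If $C$-turnpike held, the uniform boundedness principle would give \eqref{eq:turnpike} for $z=0$ with one constant for all unit initial data. The integrals in \eqref{eq:wide} would then be bounded independently of $n$, a contradiction.
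\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:fact}}\label{app:A}

\begin{proof}
\textit{Step 1} \ \textbf{The map $L$}\\
By (S1)--(S3), the pairs $(x_0,w)$, with $w\in L^2_{-\delta}$ a trajectory from $x_0$, form a closed subspace of $X\times L^2_{-\delta}$. For each $x_0$, exactly one such $w$ is orthogonal in $L^2_{-\delta}$ to the trajectories from $0$ in that space. Call it $Lx_0$. The map $L$ is linear and has a closed graph, so it is bounded.

\noindent\textit{Step 2} \ \textbf{The factorization}\\
Take $\delta<\delta'<\sigma$, and let $L$ correspond to the rate $\delta'$. For $s\in\C$ and $v\in U$, let $w_{s,v}=(u_{s,v},y_{s,v})$ be the trajectory from $0$ that uses the control $e^{st}v$ on $(0,1)$ and then follows the translate of $Lx(1)$. It is linear in $v$ and entire in $s$, with values in $L^2_{-\delta'}$. Moreover,
\[
\|w_{s,v}\|_{-\delta'}\le K\|e^{st}\|_{L^2(0,1)}\|v\|.
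\]
Define $(M(s)v,N(s)v)=\hat w_{s,v}(s)$. These functions are holomorphic on $\C_{-\delta'}$ and bounded on every strip $-\delta\le\re s\le a$. They satisfy $N=GM$ on $\C_\omega$. For $\re s>0$,
\begin{align*}
\|M(s)v-v\|=\Big\|\int_1^\infty e^{-st}u_{s,v}\,dt\Big\|&\le K\|e^{-st}\|_{L^2(1,\infty)}\|e^{st}\|_{L^2(0,1)}\|v\|\\
&\le\frac{K\|v\|}{\re s}.
\end{align*}
So $M\to I$ uniformly as $\re s\to+\infty$. Since $G$ is bounded on $\C_\omega$, both $M$ and $N$ are bounded on $\C_{-\delta}$.
\end{proof}

\section{Proof of Lemma \ref{lem:div}}\label{app:B}

\begin{proof}
\textit{Step 1} \ \textbf{Circles on which $\theta$ is not small}\\
We claim that there is $c>0$ with the following property. For every $s$ with $a+r\le\re s\le b-r$, there is $\rho\in[r/4,r/2]$ such that $|\theta|\ge c$ on the circle $|\zeta-s|=\rho$.

Otherwise the property fails for $c=1/n$ at some point $s_n=\nu_n+i\tau_n$. Along a subsequence, $\nu_n\to\nu$ and, by Montel's theorem, $\theta(\cdot+i\tau_n)\to\theta_\infty$ locally uniformly. By nondegeneracy, $\theta_\infty\not\equiv0$. So $\theta_\infty$ has no zero on some circle $|\zeta-\nu|=\rho$ with $\rho\in[r/4,r/2]$. Then $|\theta|$ has a positive lower bound on the circles $|\zeta-s_n|=\rho$, uniformly for large $n$. This is a contradiction.

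\noindent\textit{Step 2} \ \textbf{Conclusion}\\
By the maximum principle,
\[
\|h(s)\|\le c^{-1}\max_{|\zeta-s|=\rho}\|\theta(\zeta)h(\zeta)\|.
\]
The function $\|\theta h\|^2$ is subharmonic. At each point of the circle, it is at most its mean over the disc of radius $r/2$ centred at that point. This disc lies in $\{|\zeta-s|<r\}$, and the lemma follows.
\end{proof}

\end{document}
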